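# The Cost of Finding a Common Zero of Many Maximal Monotone Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $m\ge2$ maximal monotone operators on an infinite-dimensional Hilbert space have a common zero within distance $D$ of a given point. We count the resolvent evaluations, with parameters in $(0,1]$, needed to find a point that each of the $m$ unit resolvents moves by at most $\varepsilon$. Put $\kappa=D/\varepsilon\ge8$. If the order of the operators is prescribed in advance, as in the alternating and simultaneous methods, the best worst-case cost is of order $m\kappa^2$. By choosing the order adaptively, we obtain a deterministic method with cost $O(m\kappa+m^{2/3}\kappa^2)$ and a randomized method with expected cost $O(m\kappa^{2/3}+m^{3/5}\kappa^2)$. These are optimal up to absolute constants when $m\ge\kappa^3$ and $m\ge\kappa^{10/3}$, respectively. Both methods yield sequences converging strongly to the nearest common zero.

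## 1. Introduction

Let $A_1,\dots,A_m$ be maximal monotone operators on a real Hilbert space $H$, with resolvents $J^{A_i}_\beta=(I+\beta A_i)^{-1}$. We study the problem

$$\text{find } x\in F:=A_1^{-1}(0)\cap\dots\cap A_m^{-1}(0),\tag{1.1}$$

where $F\neq\emptyset$. For normal cones this is the convex feasibility problem. Alternating projections onto two intersecting closed convex sets converge weakly [1], but not always strongly [2], and Bauschke, Combettes, and Reich [3] extended weak convergence to alternating resolvents. Strong convergence can be obtained by introducing an anchor $u\in H$. Hu and Liu [4] did so with the simultaneous scheme

$$x_{n+1}=\alpha_nu+\delta_nx_n+\gamma_n\Big(a_0x_n+\sum_{i=1}^ma_iJ^{A_i}_{r_n}x_n\Big).\tag{1.2}$$

For $m=2$, Boikanyo [5] proposed a sequential scheme whose exact form is

$$x_{2n+1}=\alpha_nu+\delta_nx_{2n}+\gamma_nJ^{A_1}_{\beta_n}x_{2n},\qquad x_{2n}=J^{A_2}_{\mu_n}\big(\lambda_nu+(1-\lambda_n)x_{2n-1}\big).\tag{1.3}$$

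His motivation was computing time: a step of (1.2) needs all the resolvents, and a step of (1.3) needs one. This raises a question that convergence theorems do not answer. How many resolvent evaluations does (1.1) require in total, and how much can be saved by treating the operators one at a time?

Write $J_i=J_1^{A_i}$, and measure accuracy by the largest residual

$$r(x)=\max_{1\le i\le m}\|x-J_ix\|.\tag{1.4}$$

Given $u$ and $D\ge d(u,F)$, we seek a point with $r(x)\le\varepsilon$, and we put $\kappa=D/\varepsilon$. For one operator, the optimal deterministic cost is of order $\kappa$ [6–8]. For several operators, the classical Fejér argument gives $O(m\kappa^2)$. The results available for finite-sum inclusions (see [9]) concern the residual of a sum, in which the individual residuals may cancel.

More is known for convex sets. Nesterov's smoothing [10] of the largest distance gives cost $m\kappa$ up to a logarithmic factor. Carmon, Jambulapati, Jin, and Sidford [11] showed that the exponent of $\kappa$ in the term linear in $m$ is $2/3$ for randomized minimization of a maximum of convex functions; see also [12]. These methods use values and gradients of convex functions, which a resolvent of a general monotone operator does not supply.

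The purpose of this paper is to determine the cost of (1.1) when there are many operators. Let $N_{\rm pre}$, $N_{\rm det}$, and $N_{\rm ran}$ be the least worst-case numbers of evaluations for methods with prescribed order, deterministic methods, and randomized methods, respectively. Resolvent parameters are restricted to $(0,1]$, and only evaluations are counted. For infinite-dimensional $H$, $m\ge2$, and $\kappa\ge8$, we prove that, up to absolute constants,

$$\begin{gathered}N_{\rm pre}\asymp m\kappa^2,\\ m\kappa+\kappa^2\ \lesssim\ N_{\rm det}\ \lesssim\ m\kappa+m^{2/3}\kappa^2,\\ m\kappa^{2/3}+\kappa^2\ \lesssim\ N_{\rm ran}\ \lesssim\ m\kappa^{2/3}+m^{3/5}\kappa^2.\end{gathered}\tag{1.5}$$

Thus for $m\ge\kappa^{10/3}$ the costs per operator are exactly of orders $\kappa^2$, $\kappa$, and $\kappa^{2/3}$. Alternation alone cannot improve on the order $m\kappa^2$, but an adaptive choice of the next operator can. For large families, a common zero then costs no more than $m$ separate zeros, and with randomization it costs less than $\kappa$ evaluations per operator. For intermediate $m$, the bounds in the last two lines of (1.5) do not match.

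The two algorithms are the main contribution, and they rest on the same observation. When an operator is visited, we move the current point until it is a very accurate zero of that operator. The extra work is paid for by one potential shared by all the operators. An average of very accurate zeros is still an approximate zero, so it suffices to visit each operator at points whose mean is close to one common mean. This is a scheduling problem, which we solve by giving more attention to the operators that fall behind.

Several ingredients come from earlier work. The current point is updated as in the shrinking projection method [13], a variant of Haugazeau's method [14]. Lemma 2.1 is a Hilbert space form of Bruck's convex approximation property [15]. Reweighting violated constraints goes back to Clarkson [16], and ordering by vector balancing is used in [17]. Our lower bounds adapt the chain constructions of [8], [11], and Woodworth and Srebro [18].

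## 2. Preliminary Results

We use the following standard facts [19]. The map $G_i=I-J_i$ vanishes exactly on $A_i^{-1}(0)$ and satisfies

$$\|G_ix-G_iy\|^2\le\langle G_ix-G_iy,x-y\rangle\qquad(x,y\in H).\tag{2.1}$$

In particular, it is nonexpansive. If $x_n\rightharpoonup x$ and $G_ix_n\to0$, then $G_ix=0$. For every nonexpansive $U:H\to H$, the pairs $\big(\frac12(w+Uw),\frac12(w-Uw)\big)$, $w\in H$, form the graph of a maximal monotone operator whose unit resolvent is $\frac12(I+U)$. Every resolvent of the normal cone of a nonempty closed convex set $K$ equals the projection $P_K$.

*Notation.* We write $X\lesssim Y$ if $X\le cY$ for an absolute constant $c$, and $X\asymp Y$ if also $Y\lesssim X$. A *$\delta$-zero* of $A_i$ is a point $v$ with $\|G_iv\|\le\delta$.

A *method* knows $m,u,D,\varepsilon$ and has access to the operators only through *evaluations*. In an evaluation it chooses $i$, $\beta\in(0,1]$, and $x\in H$, and receives $J^{A_i}_\beta x$. Its choices and its output $y$ may be arbitrary functions of the earlier answers and of a random seed. It is *deterministic* if it uses no seed. It has *prescribed order* if the sequence of indices depends on the seed alone; the points and parameters may still be adaptive. Cyclic, simultaneous, and independently sampled orders are all prescribed.

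We let $N_{\rm ran}$ be the least $N$ for which some method with at most $N$ evaluations achieves $r(y)\le\varepsilon$, with probability at least $1/2$, on every family with $d(u,F)\le D$. The numbers $N_{\rm det}$ and $N_{\rm pre}$ are defined in the same way for the two subclasses.

**Lemma 2.1.** *Let $v_1,\dots,v_n$ be $\delta$-zeros of $A_i$ with mutual distances at most $d$, and let $v$ be a convex combination of them. Then, for every $y\in H$,*

$$\|G_iy\|\le\|y-v\|+\delta+\sqrt{\delta d}.$$

*Proof.* Let $v=\sum_t\lambda_tv_t$. Since $\sum_t\lambda_t\langle G_iv,v-v_t\rangle=0$, inequality (2.1) gives

$$\sum_t\lambda_t\|G_iv-G_iv_t\|^2\le\sum_t\lambda_t\langle G_iv_t,v_t-v\rangle\le\delta d.$$

Hence $\|G_iv-G_iv_t\|\le\sqrt{\delta d}$ for some $t$. Now use the nonexpansiveness of $G_i$. □

A *state* is a closed convex set $C\supset F$. Its *point* is $z=P_Cu$, and its *energy* is $E(C)=\|z-u\|^2$. Thus

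$$0\le E(C)\le d(u,F)^2\le D^2.\tag{2.2}$$

Given a tolerance $\delta>0$, a *visit to $A_i$* is the following procedure. Evaluate $J_iz$ at the current point. If $\|G_iz\|\le\delta$, stop and return $z$. Otherwise replace $C$ by

$$C\cap\{x:\langle z-J_iz,\ x-J_iz\rangle\le0\},\tag{2.3}$$

update $z$, and repeat. The half-space in (2.3) contains $F$ by (2.1), so the new set is a state.

**Lemma 2.2.** (a) *If $C'\subset C$ are states with points $z'$ and $z$, then $\|z'-z\|^2\le E(C')-E(C)$.*

(b) *Every visit terminates. A visit that raises the energy by $\Delta$ uses at most $1+\Delta/\delta^2$ evaluations.*

*Proof.* Part (a) follows from $\langle z-u,z'-z\rangle\ge0$. The half-space in (2.3) is at distance $\|G_iz\|>\delta$ from $z$. By (a), each replacement raises the energy by more than $\delta^2$. Together with (2.2), this proves (b). □

The next lemma produces a schedule that is balanced against every possible future trajectory.

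**Lemma 2.3.** *Given $e_1,\dots,e_n\in H$ and an integer $p\ge1$, one can construct a map $s:\{1,\dots,n\}\to\{1,\dots,p\}$, taking each value at most $\lceil n/p\rceil$ times, such that for all $z_1,\dots,z_p\in H$ with mean $\bar z$,*

$$\sum_{i=1}^n\langle e_i,z_{s(i)}-\bar z\rangle\le\Big(\sum_{i=1}^n\|e_i\|^2\Big)^{1/2}\Big(\sum_{t=1}^p\|z_t-\bar z\|^2\Big)^{1/2}.\tag{2.4}$$

*Proof.* Add zero vectors if necessary, and arrange the $e_i$ in $\lceil n/p\rceil$ arrays $g_1,g_2,\ldots\in H^p$. Let $\Pi$ be the orthogonal projection of $H^p$ onto the arrays with zero sum. The $p$ cyclic shifts of an array add up to a constant array, which $\Pi$ annihilates. We can therefore choose successively a cyclic shift $\tilde g_l$ of $g_l$ with

$$\langle\Pi\tilde g_1+\dots+\Pi\tilde g_{l-1},\ \Pi\tilde g_l\rangle\le0.$$

Then $\|\Pi\sum_l\tilde g_l\|^2\le\sum_i\|e_i\|^2$. Let $s(i)$ be the position of $e_i$ after the shift. The left side of (2.4) equals $\langle\Pi\sum_l\tilde g_l,\ \Pi(z_1,\dots,z_p)\rangle$, and the Cauchy–Schwarz inequality applies. □

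The last lemma is used in the lower bounds. Given an orthonormal family $(f_{l,j})_{l\le n,\,j\le M}$, we define *hidden directions* $f_l=f_{l,\omega_l}$, where $\omega_1,\dots,\omega_n$ are independent and uniform on $\{1,\dots,M\}$.

**Lemma 2.4.** *If a random vector $w$ is independent of $\omega_l$ and $\theta>0$, then*

$$\mathbb P\big(|\langle w,f_l\rangle|>\theta\|w\|\big)\le\frac1{M\theta^2}.$$

*Proof.* By Bessel's inequality, at most $\theta^{-2}$ indices $j$ satisfy $|\langle w,f_{l,j}\rangle|>\theta\|w\|$. □

## 3. Main Results

We begin with the deterministic method. Let $k=2^L$ be the largest power of two not exceeding $\min\{\kappa,m^{1/3}\}$, and put

$$\eta=\varepsilon/11,\qquad\rho=\eta k,\qquad\delta=\eta/k,\qquad T=k^2.$$

To *serve* a set of operators, visit its members one after another. Repeat this sweep until some sweep raises the energy by at most $\eta^2$. By Lemma 2.2(a), the last sweep gives each member a $\delta$-zero within distance $\eta$ of the final point.

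**Algorithm D.** Start with $C=H$ and run *phases*, each continuing from the state left by the preceding one. A phase has $T$ consecutive *slots*. For $0\le j\le L$, these are divided into consecutive *$j$-periods* of $p_j=2^{-j}k$ slots. At the start of a phase, every operator $A_i$ has *level* $0$ and *deviation* $e_i=0$.

1. At the start of each $j$-period, assign the operators of level $j$ to its slots by applying Lemma 2.3 to their deviations.
2. In slot $s$, serve all operators assigned to it, and let $z_s$ be the resulting point. If the energy has now risen by more than $\rho^2$ since the phase began, abandon the phase at once and start a new one.
3. At the end of a $j$-period $I$, let $\bar z_I$ be the mean of $(z_s)_{s\in I}$. For each operator assigned in $I$, say to slot $s(i)$, add $z_{s(i)}-\bar z_I$ to $e_i$. If then $\|e_i\|>3\rho$, promote $A_i$ to level $j+1$ and reset $e_i$ to $0$. These updates precede the assignments for the next periods.
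4. When a phase is completed, output $y=T^{-1}\sum_{s=1}^Tz_s$.

An $L$-period consists of one slot, so deviations at level $L$ remain zero and no operator is promoted beyond $L$.

**Theorem 3.1.** *Let $A_1,\dots,A_m$ be maximal monotone operators on a real Hilbert space, with $F\ne\emptyset$, $d(u,F)\le D$, and $\kappa\ge1$. Algorithm D returns a point $y$ with*

$$r(y)\le\varepsilon,\qquad\|y-u\|\le d(u,F),\tag{3.1}$$

*after $O(m\kappa+m^{2/3}\kappa^2)$ evaluations of the resolvents $J_i$.*

*Proof.* By (2.2), at most $D^2/\rho^2$ phases are abandoned, so the algorithm stops. The second inequality in (3.1) follows from (2.2) and convexity.

*Step 1 (accuracy).* Consider the completed phase and fix $i$. By Lemma 2.2(a), all points occurring in this phase have mutual distances at most $\rho$. The end of a $j$-period is also the end of a $(j+1)$-period. Hence the periods $I$ in which $A_i$ was assigned partition the $T$ slots. In each of them, $A_i$ received a slot $s(I)$ and a $\delta$-zero $v_I$ with $\|v_I-z_{s(I)}\|\le\eta$.

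Let $e_i^j$ be the last value of the deviation at level $j$, before any reset, with $e_i^j=0$ if that level is not reached. The last update starts from a vector of norm at most $3\rho$ and adds one of norm at most $\rho$. So $\|e_i^j\|\le4\rho$, and

$$\Big\|\sum_I\frac{|I|}Tz_{s(I)}-y\Big\|=\Big\|\sum_{j=0}^L\frac{p_j}Te_i^j\Big\|\le\frac{8\rho}k=8\eta.\tag{3.2}$$

Thus $y$ is within $9\eta$ of $\sum_I(|I|/T)v_I$. Lemma 2.1 gives

$$\|G_iy\|\le9\eta+\delta+\sqrt{\delta\rho}\le11\eta=\varepsilon.$$

*Step 2 (promotions).* Consider any phase, completed or not, and let $n_j$ be the number of operators that reach level $j$ in it. Fix $j<L$. Let $\Psi$ be the running sum of the squared norms of the level-$j$ deviations, where a promoted operator keeps the value it had just before its reset. Initially $\Psi=0$.

Let $I$ be a $j$-period for which rule 3 is executed, and let $\Delta_I$ be the rise in energy during $I$. At most $n_j$ operators are assigned in $I$, and each starts with $\|e_i\|\le3\rho$. Moreover, $\|z_s-\bar z_I\|^2\le\Delta_I$ for $s\in I$. By (2.4), the update increases $\Psi$ by at most

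$$6\rho\sqrt{n_j}\sqrt{p_j\Delta_I}+n_j\Delta_I.$$

For these periods $\sum_I\Delta_I\le\rho^2$ and $\sum_Ip_j\le T$. Each promoted operator contributes more than $9\rho^2$ to $\Psi$. Therefore

$$9n_{j+1}\le6\sqrt{n_jT}+n_j\le2n_j+9T.$$

In particular $n_{j+1}\le n_j/4+T$, and induction yields

$$n_j\le4^{-j}m+2T.\tag{3.3}$$

*Step 3 (cost).* By Lemma 2.3 and (3.3), the number of operators assigned to one slot is at most

$$\sum_{j=0}^L\Big(\frac{n_j}{p_j}+1\Big)\le\frac{2m}k+5k^2.$$

The whole run contains at most $T(1+D^2/\rho^2)=k^2+D^2/\eta^2$ slots. Every sweep other than the last one of its slot raises the energy by more than $\eta^2$, so there are at most $D^2/\eta^2$ such sweeps. By Lemma 2.2(b), the number of evaluations is at most

$$\Big(k^2+\frac{2D^2}{\eta^2}\Big)\Big(\frac{2m}k+5k^2\Big)+\frac{D^2}{\delta^2}\ \lesssim\ \kappa^2\Big(\frac mk+k^2\Big),$$

where we used $k\le\kappa$. The choice of $k$ gives the stated bound. □

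We now turn to the randomized method. Random sampling keeps the current point close to accurate zeros of most operators, and occasional inspections of the whole family identify the exceptions. This time put

$$k=\big\lceil\min\{\kappa^{2/3},m^{1/5}\}\big\rceil,\qquad\eta=\varepsilon/8,\qquad\rho=\eta k^{3/2},\qquad\delta=\eta k^{-3/2}.$$

**Algorithm R.** Start with $C=H$ and run phases, each continuing from the state left by the preceding one. A phase has $k$ *rounds*. At its start, set $s_i=0$ for all $i$. Round $t$ proceeds as follows.

1. Put $w_{t,i}=1$ if $s_i\le\eta k$, and $w_{t,i}=k^2$ otherwise. Let $W_t=\sum_iw_{t,i}$.
2. Make $W_t$ successive visits, with indices drawn independently according to the probabilities $w_{t,i}/W_t$.
3. Select one of these visits uniformly at random. Let $C_t$ be the state just before it, and let $z_t$ be the point of $C_t$.
4. For each $i$, visit $A_i$ starting from a separate copy of $C_t$. Let $v_{t,i}$ be the point returned, and let $b_{t,i}\ge0$ be the square root of the rise in energy. Add $b_{t,i}$ to $s_i$ and discard the copy.

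At the end of the phase, let $\Delta$ be the rise in energy of the main state, and put

$$Y=\sum_{t=1}^k\sum_{i=1}^mw_{t,i}b_{t,i}^2.$$

If $\Delta+Y>\rho^2$, start a new phase. Otherwise output the mean $y$ of the points $z_t$ with $t$ in

$$\Gamma=\{t:\ \max_ib_{t,i}\le2\eta k\}.$$

**Theorem 3.2.** *Under the assumptions of Theorem 3.1, Algorithm R stops almost surely, and its output always satisfies (3.1). The expected number of evaluations of the resolvents $J_i$ is $O(m\kappa^{2/3}+m^{3/5}\kappa^2)$.*

*Proof. Step 1 (accuracy).* Suppose that $\Delta+Y\le\rho^2=\eta^2k^3$. Each $t\notin\Gamma$ contributes more than $4\eta^2k^2$ to $Y$, so $|\Gamma|\ge3k/4$.

Fix $i$, and let $t_0$ be the last round at whose start $s_i\le\eta k$. Then $\sum_{t<t_0}b_{t,i}\le\eta k$. If $t_0\in\Gamma$, then $b_{t_0,i}\le2\eta k$. All later rounds have weight $k^2$, and hence

$$\sum_{t>t_0}b_{t,i}\le\sqrt k\Big(\sum_{t>t_0}b_{t,i}^2\Big)^{1/2}\le\frac{\sqrt k\,\rho}k=\eta k.$$

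Consequently,

$$\sum_{t\in\Gamma}b_{t,i}\le4\eta k.\tag{3.4}$$

Lemma 2.2(a) gives $\|v_{t,i}-z_t\|\le b_{t,i}$. So $y$ is within $16\eta/3$ of the mean of the $\delta$-zeros $v_{t,i}$, $t\in\Gamma$. By the same lemma, each $v_{t,i}$ is within $\sqrt{\Delta+Y}\le\rho$ of the point at which the phase started. Lemma 2.1 now yields

$$\|G_iy\|\le\tfrac{16}3\eta+\delta+\sqrt{2\delta\rho}\le\big(\tfrac{16}3+1+\sqrt2\big)\eta<\varepsilon.$$

The second inequality in (3.1) again follows from (2.2).

*Step 2 (the expected value of $Y$).* Let $g_i(C)$ be the rise in energy caused by a visit to $A_i$ from the state $C$. Condition on the history before a round $t$, and let $C^{(1)},\dots,C^{(W_t)}$ be the states preceding the visits in rule 2. The expected rise in energy of the main state in this round is

$$\mathbb E\sum_{n=1}^{W_t}\sum_i\frac{w_{t,i}}{W_t}\,g_i(C^{(n)})=\mathbb E\sum_iw_{t,i}\,g_i(C_t)=\mathbb E\sum_iw_{t,i}b_{t,i}^2.$$

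Whether a round takes place is determined by the preceding history. Summing over all rounds of all phases and using (2.2), we obtain

$$\mathbb E\sum_{\text{phases}}Y=\mathbb E\sum_{\text{phases}}\Delta\le D^2.\tag{3.5}$$

Every unsuccessful phase has $\Delta+Y>\rho^2$. Thus the expected number of phases is at most $1+2D^2/\rho^2$, and the algorithm stops almost surely.

*Step 3 (cost).* If $s_i$ exceeds $\eta k$ during a phase, then $\sum_tb_{t,i}^2>\eta^2k$ by the Cauchy–Schwarz inequality. This happens for at most $Y/(\eta^2k)$ indices. The phase therefore contains at most

$$\sum_{t=1}^k(W_t+m)\le2mk+\frac{k^2Y}{\eta^2}$$

visits. By Lemma 2.2(b), it uses at most $(\Delta+Y)/\delta^2$ further evaluations. In view of (3.5), the expected total is at most

$$2mk\Big(1+\frac{2D^2}{\eta^2k^3}\Big)+\frac{(k^2+2k^3)D^2}{\eta^2}\ \lesssim\ mk+\kappa^2\Big(\frac m{k^2}+k^3\Big).$$

The choice of $k$ completes the proof. □

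The following theorem supplies the lower bounds. It does not assume that the queries are bounded or lie in the span of earlier answers.

**Theorem 3.3.** *Let $H$ be infinite-dimensional, $m\ge2$, and $\kappa\ge8$. Then*

(a) $N_{\rm ran}\gtrsim\kappa^2$ *and* $N_{\rm pre}\gtrsim m\kappa^2$;

(b) $N_{\rm ran}\gtrsim m\kappa^{2/3}$;

(c) $N_{\rm det}\gtrsim m\kappa$.

*Proof.* We may take $u=0$. Let $B$ be the closed ball of radius $D$ about $0$. In (a) and (b) we draw the operators at random from a finite collection, and show that for each fixed seed the method succeeds with probability at most $1/4$. Averaging over the seed then gives one family on which its success probability is at most $1/4$. So we may treat the method as deterministic throughout.

(a) Put $n=\lfloor\kappa^2/25\rfloor\ge2$, $a=D/\sqrt n\ge5\varepsilon$, and $\tau=a/(2n)$. With hidden directions $f_1,\dots,f_n$, define $\varphi_l(x)=\max\{\langle P_Bx,f_l\rangle-\tau,0\}$ and

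$$U_\pm x=\Big(a\pm\big(\tfrac a2-\varphi_n(x)\big)\Big)f_1+\sum_{l=1}^{n-1}\varphi_l(x)f_{l+1}.\tag{3.6}$$

Both maps are nonexpansive, and both fix $\sum_l(a-(l-1)\tau)f_l\in B$. Let $A_\pm$ be the maximal monotone operators with unit resolvents $\frac12(I+U_\pm)$. They will be two members of the family, and the other members will be zero. If $\varphi_n(y)=0$, their unit resolvents differ at $y$ by $\frac a2f_1$. Hence

$$\varphi_n(y)=0\quad\Longrightarrow\quad r(y)\ge a/4>\varepsilon.\tag{3.7}$$

From the description of the graph, $J^{A_\pm}_\beta x=\frac12(w+U_\pm w)$, where $w$ is the unique solution of

$$(1+\beta)w+(1-\beta)U_\pm w=2x.\tag{3.8}$$

Suppose that the method evaluates $A_+$ and $A_-$ fewer than $n$ times in total, whatever the answers. Consider an auxiliary run in which the $t$th such evaluation is answered using the nonexpansive map

$$U^t_\pm x=\big(a\pm\tfrac a2\big)f_1+\sum_{l<t}\varphi_l(x)f_{l+1}$$

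in place of $U_\pm$. In this run, the $t$th such query point $x$ is independent of $\omega_t,\dots,\omega_n$, and the output $y$ is independent of $\omega_n$. Put $\theta=\tau/(4D)$. By Lemma 2.4, outside an event of probability $O(1/M)$, with constant depending only on $n$, we have

$$|\langle x,f_l\rangle|\le\theta\|x\|\quad(l\ge t)$$

for all these queries, and also $|\langle y,f_n\rangle|\le\theta\|y\|$.

Assume these inequalities, and let $w$ solve (3.8) with $U^t_\pm$. Since $\|U^t_\pm w\|\le2D$, we have $\|x\|\le\|w\|+D\le2\max\{\|w\|,D\}$. Since $\langle U^t_\pm w,f_l\rangle\ge0$ and $\beta\le1$, we have $\langle w,f_l\rangle\le2\theta\|x\|$ for $l\ge t$. Therefore

$$\langle P_Bw,f_l\rangle=\frac{D\langle w,f_l\rangle}{\max\{\|w\|,D\}}\le4D\theta=\tau\qquad(l\ge t).$$

Thus $U_\pm w=U^t_\pm w$, and the auxiliary run is the true run. Also $\varphi_n(y)=0$, so the method fails by (3.7). Taking $M$ large proves $N_{\rm ran}\ge n$.

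Now let the order be prescribed, with $N\le mn/10$ evaluations. Place $A_\pm$ at a uniformly random pair of distinct indices. The expected number of occurrences of these indices in the order is $2N/m\le n/5$. They therefore occur at least $n$ times with probability at most $1/5$. For large $M$, the success probability is at most $1/4$. Hence $N_{\rm pre}>mn/10$.

(b) Put $n=\lfloor(\kappa/2)^{2/3}\rfloor\ge2$ and $a=D/\sqrt n\ge2n\varepsilon$. With hidden directions $f_1,\dots,f_n$, write

$$\xi_0(x)=a,\qquad\xi_l(x)=\langle x,f_l\rangle\quad(1\le l\le n),\tag{3.9}$$

and let $Q_l=\{x:\xi_{l-1}(x)-\xi_l(x)\le\varepsilon/4\}$. Set $\sigma_0=1$. Independently of the directions, choose $\sigma_1,\dots,\sigma_n$ successively, with $\sigma_l$ uniform on $\{1,\dots,m\}\setminus\{\sigma_{l-1}\}$. Let $A_i$ be the normal cone of

$$K_i=B\cap\bigcap_{l\ge1,\ \sigma_l=i}Q_l.$$

All these sets contain $a\sum_lf_l$. If $r(y)\le\varepsilon$, then $P_By$ is within $\varepsilon$ of each $K_i$, hence of each $Q_l$. Summing the resulting inequalities gives

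$$\xi_n(P_By)\ge a-n\big(\tfrac14+\sqrt2\big)\varepsilon>\varepsilon/8.\tag{3.10}$$

Define an auxiliary run with a counter $t$, initially $0$. On a query with index $i$ and point $x$, first increase $t$ by one if $t<n$ and $i=\sigma_{t+1}$. Then answer with the projection $p$ of $x$ onto

$$B\cap\bigcap_{1\le l\le t,\ \sigma_l=i}Q_l.$$

After the counter is updated, either $t=n$ or $i\ne\sigma_{t+1}$. If $|\xi_l(p)|\le\varepsilon/8$ for all $l>t$, then $p\in Q_l$ for all $l\ge t+2$. In that case $p\in K_i$, and so $p=P_{K_i}x$ is the true answer.

While $t<l$, the auxiliary run does not depend on $\omega_l$. Apply Lemma 2.4 to each answer multiplied by the indicator of the event $t<l$. Apply it also, with $l=n$, to $P_By$ multiplied by the indicator that the final counter is less than $n$. All these vectors lie in $B$. For a given budget $N$ and large $M$, the following therefore holds with probability at least $19/20$: the auxiliary run is the true run, and (3.10) fails unless the counter reaches $n$.

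Let stage $l$ consist of the evaluations made after the counter reaches $l-1$, up to the one that raises it to $l$. Call the stage *short* if it is completed in at most $(m-1)/10$ evaluations. Given the directions and $\sigma_1,\dots,\sigma_{l-1}$, the indices tried in this stage follow a fixed sequence until $\sigma_l$ is found. Since $\sigma_l$ is uniform on $m-1$ values, the stage is short with probability at most $1/10$.

If $N\le n(m-1)/20$ and the counter reaches $n$, then at least $n/2$ stages are short. By Markov's inequality, this has probability at most $1/5$. The success probability is thus at most $1/5+1/20=1/4$, and $N_{\rm ran}>n(m-1)/20$.

(c) For $m=2$ this follows from (a). Let $m\ge3$, and put $q=\lfloor m/3\rfloor\ge m/5$, $n=\lfloor\kappa/4\rfloor$, and $a=D/\sqrt n$. Divide a run of $nq$ evaluations into $n$ rounds of length $q$. We construct orthonormal vectors $f_l$ and index sets $S_l$ during the run, starting from $S_0=\emptyset$. Using the notation (3.9), let $Q_l=\{x:\xi_{l-1}(x)=\xi_l(x)\}$.

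In round $t$, answer a query with index $i$ and point $x$ by the projection $p$ of $x$ onto the intersection of the $Q_l$ with $l<t$ and $i\in S_l$. An empty intersection means $H$. At the end of the round, choose a set $S_t$ of $q$ indices that were not used in this round and do not belong to $S_{t-1}$. Choose a unit vector $f_t$ orthogonal to $f_1,\dots,f_{t-1}$ and to all points queried so far. For $t=n$, choose it orthogonal to the output $y$ as well.

Let $A_i$ be the normal cone of $K_i=\bigcap_{l:\,i\in S_l}Q_l$. Again $a\sum_lf_l$ is a common zero of norm $D$. An answer $p$ in round $t$ belongs to $x+\operatorname{span}\{f_1,\dots,f_{t-1}\}$, so it is orthogonal to $f_l$ for $l\ge t$. Hence $p\in Q_l$ for $l>t$. Since $i\notin S_t$, it follows that $p=P_{K_i}x$. All answers are therefore correct.

Consecutive sets $S_l$ are disjoint, so the hyperplanes defining any one $K_i$ have mutually orthogonal normals. Using $\xi_0(y)=a$ and $\xi_n(y)=0$, we get

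$$m\,r(y)^2\ge\sum_{i=1}^md(y,K_i)^2\ge\frac q2\sum_{l=1}^n\big(\xi_{l-1}(y)-\xi_l(y)\big)^2\ge\frac{qD^2}{2n^2}.$$

Thus $r(y)^2\ge D^2/(10n^2)>\varepsilon^2$, and $N_{\rm det}>nq$. □

Combining the three theorems gives the result announced in the introduction.

**Corollary 3.4.** *Let $H$ be infinite-dimensional, $m\ge2$, and $\kappa\ge8$. Then (1.5) holds. In particular,*

$$N_{\rm det}\asymp m\kappa\quad\text{if }m\ge\kappa^3,\qquad N_{\rm ran}\asymp m\kappa^{2/3}\quad\text{if }m\ge\kappa^{10/3}.$$

*Proof.* The lower bounds follow from Theorem 3.3 and $N_{\rm det}\ge N_{\rm ran}$. Theorem 3.1 bounds $N_{\rm det}$. To bound $N_{\rm ran}$, stop Algorithm R at twice its bound on the expected cost and use Markov's inequality.

For $N_{\rm pre}$, start with $C=H$ and repeatedly evaluate $J_1,\dots,J_m$ at the current point $z$. Whenever $r(z)>\varepsilon$, perform (2.3) with an index of largest residual. Each such cycle raises the energy by more than $\varepsilon^2$. Hence $m(\lfloor\kappa^2\rfloor+1)$ evaluations suffice. □

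The new methods retain strong convergence to the nearest solution, which is the purpose of the anchor in (1.2) and (1.3).

**Corollary 3.5.** *Let $H$ be any real Hilbert space, $F\ne\emptyset$, and $d(u,F)\le D$. Let $y_n$ be the output of Algorithm D or Algorithm R with $\varepsilon=2^{-n}D$. Then $y_n\to P_Fu$ strongly, almost surely in the randomized case. The cost of computing $y_1,\dots,y_n$ obeys the bound of Theorem 3.1 or Theorem 3.2, respectively, with $\kappa=2^n$.*

*Proof.* By (3.1), the sequence is bounded, and each weak cluster point lies in $F$ within distance $d(u,F)$ of $u$. Hence $y_n\rightharpoonup P_Fu$. Since $\|y_n-u\|\le\|P_Fu-u\|$, the convergence is strong. The costs are bounded by geometric sums. □

*Remark 3.6.* Taking $J_i=\frac12(I+T_i)$ shows that the same orders hold for approximating a common fixed point of nonexpansive maps $T_1,\dots,T_m:H\to H$. The examples in Theorem 3.3(b) and (c) are normal cones, so those two bounds remain valid when arbitrary positive resolvent parameters are allowed. In the ranges of Corollary 3.4, general monotone operators are therefore no more expensive than convex sets. In these ranges our upper bounds also remove the logarithmic factors from the bounds for convex sets obtained through [10–12].

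*Remark 3.7.* We have not determined $N_{\rm det}$ for $1\ll m\ll\kappa^3$, or $N_{\rm ran}$ for $1\ll m\ll\kappa^{10/3}$, and we do not claim that the terms $m^{2/3}\kappa^2$ and $m^{3/5}\kappa^2$ are necessary. Our count also omits the storage of the half-spaces (2.3) and the finite-dimensional quadratic programs that give the projection of $u$ onto their intersection.
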